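# Myopic sensing-estimation with quality feedback: Long-term guarantees and exact solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tracks a stable scalar Gauss–Markov process from costly measurements, which sensor nodes (SNs) send over collision channels. Michelusi and Mitra proposed myopic policies (MPs) for a coordinated and a decentralized scheme, and found them near-optimal in simulations. This paper proves long-term guarantees. For the coordinated scheme with identical SNs, the average mean squared error (MSE) of the MP is at most 9/8 times that of any policy with no larger average cost, for all parameter values. The best possible constant exceeds 1.057. If the accuracy of the SNs is i.i.d. over time, the exact MP of either scheme is within a factor 2 of every policy of that scheme with no larger cost. With Markov accuracy, the coordinated MP admits no constant factor. The coordinated MP is also derived in closed form for SNs of unequal accuracy. For the decentralized scheme with identical SNs, in the large network limit, alternating minimization from an explicit starting point is shown to reach the global myopic optimum for any number of channels.

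## I. Introduction

A wireless sensor network that tracks a random process must decide when to measure, with how many SNs, and how accurately. Feedback from the fusion center (FC) lets these decisions depend on the current estimation quality. The best such policy solves a non-convex dynamic program [2], so simpler rules are of practical interest.

Michelusi and Mitra [1] studied the MP, which minimizes the current MSE plus a multiple of the current cost. For the coordinated scheme with identical SNs, they found it in closed form [1, Theorem 1]. For the decentralized scheme, they gave necessary conditions [1, Theorem 3] and an algorithm that reaches a local optimum, with global optimality established for one channel. These theorems concern a single slot. For a time-correlated process, their comparison with the long-term optimum is numerical.

We strengthen both theorems.

- **Coordinated scheme.** With identical SNs, the long-term MSE of the MP is within a factor 9/8 of the optimum at the same cost, and is optimal at certain cost levels (Theorem 1). The closed form extends to arbitrary accuracy states (Theorem 2), for which [1] uses a sub-optimal rule.
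- **Decentralized scheme.** With identical SNs, in the large network limit, the myopic cost has a single stationary point whenever activation is worthwhile, and this point is the global minimum (Theorem 3).
- **Both schemes.** If the accuracy states are i.i.d. over time, the exact MP is within a factor 2 of the optimum of its scheme at the same cost (Theorem 4).

Several later works treat the costly observation of a scalar Gaussian process. Dance and Silander [3] prove that a threshold policy is optimal when there are two observation actions. Davies [4] solves the problem with a linear cost of precision and no fixed cost. Closest to our cost model are Immorlica, Kash and Lucier [5], who consider a random walk, a fixed plus a linear cost, and a capped loss. They show that the best "lazy" policy obtains half of the optimal gain over never sampling. For vector processes, greedy sensor selection can be arbitrarily poor [6]. These results do not cover the MPs of [1], and we know of no earlier constant-factor guarantee for them.

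We borrow the following ideas. Applying Jensen's inequality to a concave Riccati map is due to Sinopoli et al. [7]. Comparing a stationary randomized policy with a second-moment lower bound gives the factor 2 of Kadota et al. [8] for age of information, and our proof of Theorem 4 follows this pattern. The optimality of a constant SNR at special budgets appears in [2, Theorem 2]. The area between the variance trajectory and a fixed level is used in [5]. The allocation in Theorem 2 is of the water-filling type found in [9].

Sec. II gives the model and two preliminary tools. Secs. III and IV treat the coordinated and decentralized schemes. Sec. V gives examples that limit the guarantees, and Sec. VI concludes. The theorems are proved in the Appendices.

## II. System Model

### A. Sensing, transmission and estimation

We use the model of [1]. The process $X_{k+1}=\sqrt\alpha X_k+Z_k$ is Gaussian with unit variance. We take $\alpha\in(0,1)$, and we assume that the parameters $S_A,\theta,\lambda$ below are positive and finite.

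There are $N_S$ SNs and $B\le N_S$ channels. A packet is received if it is alone on its channel. An active SN with accuracy state $\gamma\in(0,1]$ chooses a measurement SNR $S\ge0$. It pays $1+\theta S$, in units of the transmission cost, and its packet carries the SNR $\gamma^2s(S)$, where
$$s(S)=\frac{S_AS}{S_A+S}.$$
Let $c_k$ be the total cost paid in slot $k$, and $\Lambda_k$ the total SNR received. Starting from $V_0=1$, the prior and posterior variances at the FC obey
$$\hat V_k=\hat\nu(V_k,\Lambda_k)\triangleq\frac{V_k}{1+V_k\Lambda_k},\qquad V_{k+1}=\nu(\hat V_k)\triangleq1-\alpha(1-\hat V_k).\tag{1}$$

The accuracy states take finitely many values. They all equal 1 in the *best-γ* scenario, are i.i.d. over time in the *i.i.d.-γ* scenario, and form Markov chains in the *Markov-γ* scenario.

In the *coordinated scheme*, the FC knows the accuracy states and schedules every SN. In the *decentralized scheme*, it broadcasts an activation probability and a measurement SNR as functions of the local accuracy state. Each active SN then picks a channel uniformly at random.

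### B. Performance metrics

A policy may be randomized and may depend on the past. An *operating point* $(C,M)$ of a policy is a finite limit point, as $T\to\infty$, of
$$\frac1{T+1}\sum_{k=0}^T\big(\mathbb E c_k,\ \mathbb E\hat V_k\big).$$
We write $\langle\cdot\rangle$ for the limiting expected time average along the corresponding horizons, passing to a subsequence when necessary. Define
$$\delta(v)=\nu(v)-v=(1-\alpha)(1-v),\qquad \ell(v)=\frac1v-\frac1{\nu(v)}.$$
On $(0,1]$, the function $\ell$ is convex and strictly decreasing, $\ell(1)=0$, and $v\ell(v)$ is decreasing.

A shift of one slot gives $\langle\varphi(V_k)\rangle=\langle\varphi(\nu(\hat V_k))\rangle$ for any $\varphi$ bounded on $[1-\alpha,1]$. Since $\nu(v)^2-v^2$ is concave, Jensen's inequality shows that every operating point satisfies
$$\langle V_k-\hat V_k\rangle=\delta(M),\qquad\langle V_k^2-\hat V_k^2\rangle\le\delta(M)\,[2M+\delta(M)],\qquad\langle\Lambda_k\rangle\ge\ell(M).\tag{2}$$

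### C. Myopic policy

A *rule* is a possibly randomized way of acting in one slot, as a function of the accuracy states. It produces a random pair $(\Lambda,c)$. In slot $k$, the MP uses a rule that globally minimizes
$$\mathbb E[\hat\nu(V_k,\Lambda)+\lambda c],\tag{3}$$
with ties broken arbitrarily.

**Proposition 1.** *In the best-γ or i.i.d.-γ scenario, let $(C,M)$ be an operating point of the MP. Every rule of the same scheme satisfies*
$$M+\lambda C\le\mathbb E[\hat\nu(\nu(M),\Lambda)+\lambda c].\tag{4}$$
*In particular, if $\mathbb Ec\le C$ and $\Lambda>0$, then*
$$\ell(M)\ge1/\mathbb E[1/\Lambda].\tag{5}$$

*Proof:* The available laws of $(\Lambda,c)$ do not depend on the past. The minimum of (3) is therefore a fixed function $f^*(V_k)$, which is concave as a minimum of concave functions. Hence $M+\lambda C=\langle f^*(V_k)\rangle\le f^*(\nu(M))$, which gives (4). Inequality (5) follows because $\hat\nu(V,\Lambda)$ is concave in $1/\Lambda$. ∎

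## III. Myopic Policy: Coordinated Scheme

Let $a_0=\sqrt{\lambda\theta}$. For $y\ge0$, define
$$L(y)=\min_{S\ge0}\,[\lambda(1+\theta S)-y^2s(S)]=\lambda-S_A[(y-a_0)^+]^2.\tag{6}$$
The minimum is attained at $S=S_A(y/a_0-1)^+$.

### A. Best-γ scenario

We use the following form of [1, Theorem 1], which also follows from Theorem 2 below. Let $v_0>a_0$ solve $S_A(v_0-a_0)^2=\lambda(1+S_Av_0)$. The MP is idle if $V<v_0$ and active if $V>v_0$. If it activates $t\ge1$ SNs, then the posterior variance and their common measurement SNR are
$$\hat V=a_0+\frac{V-a_0}{1+tS_AV},\qquad S=S_A\Big(\frac{\hat V}{a_0}-1\Big).\tag{7}$$
Moreover, since $t$ SNs do at least as well as $t-1$,
$$S_A(V-a_0)^2\ge\lambda\,[1+(t-1)S_AV]\,(1+tS_AV).\tag{8}$$

The SNR per unit cost, $s(S)/(1+\theta S)$, is largest at $S^*=\sqrt{S_A/\theta}$. We denote the corresponding cost by $c^*=1+\sqrt{\theta S_A}$.

**Theorem 1.** *Consider the coordinated scheme in the best-γ scenario. Let $(C,M)$ be an operating point of the MP, and $(C',M')$ an operating point of any policy with $C'\le C$. Then*
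$$M\le\tfrac98\,M'.$$
*Moreover:*

*i) if $tc^*\le C\le(t+1)c^*$ for an integer $1\le t<B$, then $M\le\big(1+\frac1{4t(t+1)}\big)M'$;*

*ii) if $C/c^*$ is an integer, or $C\ge Bc^*$, then $M\le M'$.*

*Proof:* See Appendices A–C. ∎

The comparison is at equal cost, as in the cost-MSE curves of [1], and not at equal $\lambda$. The bound is uniform as $\alpha\to1$, where the MP ignores the effect of a measurement on arbitrarily many later slots. The difficult range is $C<c^*$, in which a competing policy can trade the frequency of its measurements against their accuracy.

### B. Markov-γ scenario

We now solve (3) for an arbitrary vector of accuracy states, sorted as $\gamma_1\ge\dots\ge\gamma_{N_S}>0$. Define
$$G_t=\sum_{n\le t}\gamma_n^2,\qquad N_t=1+a_0S_A\sum_{n\le t}\gamma_n.$$
For $0\le t<B$, let
$$u_t=\frac1{N_t^2}\left[\frac{N_ta_0}{\gamma_{t+1}}+\frac\lambda2+\sqrt{\lambda\Big(\frac{N_ta_0}{\gamma_{t+1}}+\frac\lambda4+\frac{N_t^2}{S_A\gamma_{t+1}^2}\Big)}\,\right].$$
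Set $v_t^\gamma=u_t/(1-S_AG_tu_t)$ if the denominator is positive, and $v_t^\gamma=\infty$ otherwise. Also set $v_{-1}^\gamma=0$ and $v_B^\gamma=\infty$.

**Theorem 2.** *In the coordinated scheme with prior variance $V$, the number $t\in\{0,\dots,B\}$ of active SNs is optimal in (3) if and only if $v_{t-1}^\gamma\le V\le v_t^\gamma$. In that case an optimal schedule activates SNs $1,\dots,t$ on distinct channels, with*
$$\hat V=\frac{N_tV}{1+S_AG_tV},\qquad S_n=S_A\Big(\frac{\gamma_n\hat V}{a_0}-1\Big).\tag{9}$$

*Proof:* See Appendix D. ∎

Once the $B$ best SNs are sorted, the exact MP takes $O(B)$ operations. More accurate SNs spend more on sensing, so a common measurement SNR is in general sub-optimal for (3).

## IV. Myopic Policy: Decentralized Scheme

### A. Best-γ scenario

Let each SN activate with probability $\zeta B/N_S$. In the large network limit $N_S\to\infty$ used in [1], the number $R$ of received packets is binomial, with $B$ trials and success probability $\rho=\zeta e^{-\zeta}$ [2, Corollary 1]. The myopic cost is
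$$f(\zeta,S)=\mathbb E\,\hat\nu(V,Rs(S))+\lambda B\zeta(1+\theta S).$$
The next algorithm is the alternating method of [1], with a specific starting point and unrestricted search intervals.

**Algorithm 1.** Take $S^{(0)}$ from (7) with $t=1$. For $i\ge0$, set
$$\zeta^{(i)}=\arg\min_{\zeta\ge0}f(\zeta,S^{(i)}),\qquad S^{(i+1)}=\arg\min_{S\ge0}f(\zeta^{(i)},S).$$

Idling is optimal for $V\le v_0$ [1, Theorem 3]. The next theorem settles the other case.

**Theorem 3.** *Consider the best-γ scenario in the large network limit, with any $B\ge1$ and $V>v_0$.*

*i) The function $f$ has exactly one stationary point with $\zeta,S>0$. It is the unique global minimizer, and it has $\zeta<1$.*

*ii) Algorithm 1 converges to this point.*

*iii) The optimal $\zeta$ is strictly increasing in $V$.*

*Proof:* See Appendix E. ∎

The necessary conditions of [1, Theorem 3] are thus sufficient. Part iii) was observed numerically in [1].

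### B. Long-term performance

**Theorem 4.** *Consider either scheme in the best-γ or i.i.d.-γ scenario. Let $(C,M)$ be an operating point of the MP, and $(C',M')$ an operating point of any policy of the same scheme with $C'\le C$. Then*
$$M\le M'(2-M')\le2M'.$$
*The same holds for any fixed family of rules whose outcomes, given the rule, are independent of the past.*

*Proof:* See Appendix F. ∎

The theorem covers both finite networks and the large network limit. It requires a global minimizer of (3), which Theorems 2 and 3 supply in their settings.

## V. Examples

**Example 1: the constant in Theorem 1 must exceed 1.057.** Let $\sigma=1-\alpha\to0$, with $B=1$, $S_A=\sigma^{-2}$, $\theta=7.8\sigma$ and $\lambda=13\sigma/15$. Measure variances in units of $\sigma$. In the limit, $\nu(v)=v+1$, each activation gives $\hat V=a_0=2.6$, and $3.6<v_0<4.6$. The MP is therefore active in every second slot, with
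$$M\to3.1,\qquad C\to\frac12+\frac{7.8}{2.6\cdot4.6}>1.1521.$$
A policy that resets the variance to $1.932$ in every third slot has
$$M'\to2.932,\qquad C'\to\frac13+\frac{7.8}{1.932\cdot4.932}<1.1520.$$
Finally, $3.1/2.932>1.057$.

**Example 2: the factor 2 is sharp for general families of rules.** Fix $J\ge2$, and let $m=1-\alpha^{J-1}$ and $\lambda=\nu(m)$. Allow three rules: idling, a noiseless measurement at cost 1, and $\Lambda=\ell(m)$ at cost $\delta(m)/\lambda$.

Their myopic costs coincide at $V=\lambda$. The first is best below $\lambda$, and the second above it. The MP thus measures without noise in slot 0 and idles until $V=\lambda$. If it breaks the tie in favor of the third rule, it stays there. As $\alpha\to1$, it has $C\to1/J$ and $M\sim(J-1)(1-\alpha)$.

A noiseless measurement every $J+1$ slots has $C'=1/(J+1)$ and $M'\sim J(1-\alpha)/2$. The ratio tends to $2(J-1)/J$, and $J$ is arbitrary. This example lies outside the cost model of Sec. II-A.

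**Example 3: the coordinated MP has no constant factor in the Markov-γ scenario.** Let $N_S=B=1$. The accuracy state is $\epsilon^2$ with stationary probability $\epsilon$, and 1 otherwise. Take these limits in order: the switching probabilities tend to 0; $S_A\to\infty$; $\lambda\to0$ with $a_0$ fixed; $\sigma=1-\alpha\to0$; and $a_0\to0$.

The first limit removes the transients after each switch. In the remaining limits, holding $\hat V=v$ in state $\gamma$ costs $(1+o(1))\,\theta\sigma/(\gamma v)^2$ per slot, for $v$ any fixed multiple of $a_0$. By Theorem 2, the MP holds $v=a_0/\gamma$. Hence $C\sim\theta\sigma/a_0^2$ and $M\ge(1-o(1))\,a_0/\epsilon$.

Now hold $v=2a_0$ in state 1 and $v=\sqrt{2\epsilon}\,a_0/\epsilon^2$ in state $\epsilon^2$. In the limit, $C'/C\le\frac14+\frac12$ and $M'/M\le2\epsilon+\sqrt{2\epsilon}$, which is arbitrarily small.

## VI. Conclusions

With identical SNs, the coordinated MP loses at most 12.5% in long-term MSE against any policy of no larger cost. With accuracy states that are i.i.d. over time, the exact MP of either scheme loses at most a factor 2 within that scheme. We have also solved the coordinated myopic problem for unequal SNs, and the decentralized one for identical SNs in the large network limit.

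Two constants remain undetermined. The sharp constant in Theorem 1 lies between 1.057 and 1.125. We do not know whether the factor 2 can be lowered for the specific decentralized model of Sec. II.

## Appendix A

*Proof of Theorem 1:* Primes refer to the competing policy. Let $R'_k\le B$ be its number of received packets, and let $p'=\langle\mathbf 1\{\Lambda'_k>0\}\rangle$.

For $S>0$, put
$$\kappa(S)=s(S)^2\Big(\frac1{\theta S^2}-\frac1{S_A}\Big),$$
which has the sign of $S^*-S$. The tangent to the concave function $s$ at $S$ gives
$$s(\tilde S)+\kappa(S)\le\frac{s(S)+\kappa(S)}{1+\theta S}\,(1+\theta\tilde S)\qquad\text{for all }\tilde S\ge0,$$
where the coefficient on the right is $s'(S)/\theta>0$. Summing over received packets and using $C'\le C$,
$$\langle\Lambda'_k\rangle+\kappa(S)\langle R'_k\rangle\le\frac{s(S)+\kappa(S)}{1+\theta S}\,C.\tag{10}$$

### 1) The cases $C=0$ and $C\ge c^*$

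Let $\tau=C/c^*$. By (2) and (10) with $S=S^*$, we have $\ell(M')\le\tau s(S^*)$. If $\tau=0$, then $M'=1\ge M$.

Suppose that $t\le\tau\le t+1$ with $1\le t<B$. Consider the rule that activates $t$ or $t+1$ SNs at $S^*$, with mean number $\tau$. Its expected cost is $C$, so (5) gives
$$\ell(M)\ge\frac{t(t+1)\,s(S^*)}{2t+1-\tau}.$$
Hence $\ell(M')\le\Theta\,\ell(M)$, where
$$\Theta=\frac{\tau(2t+1-\tau)}{t(t+1)}\in\Big[1,\ 1+\frac1{4t(t+1)}\Big].$$
If $M>M'$, then $M\ell(M)\le M'\ell(M')$. So $M\le\Theta M'$ in every case. This proves i), and $\Theta=1$ when $\tau$ is an integer.

Suppose that $\tau\ge B$, and write $C=B(1+\theta S)$ with $S\ge S^*$. Then $\kappa(S)\le0$, so (2), (10) and (5) give $\ell(M')\le Bs(S)\le\ell(M)$. This completes ii).

### 2) Preparation for $0<C<c^*$

For $r\le1$, let
$$H_r(v)=\sum_{j\ge0}\big(r-\nu^j(v)\big)^+,\qquad\nu^j(v)=1-\alpha^j(1-v).$$
This function is bounded and convex on $[0,1]$, and $H_r(v)-H_r(\nu(v))=(r-v)^+$. So every policy satisfies
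$$\langle H_r(\hat V_k)-H_r(V_k)\rangle=\langle(r-\hat V_k)^+\rangle.\tag{11}$$

The main tool is the following lower bound, proved in Appendix B. In its main application, $b$ is the activation threshold of the MP and $p$ is its activation frequency. The numbers $b+x$ and $a$ are its mean prior and posterior variances in active slots.

**Proposition 2.** *Let $0<a<b\le1$, $x\ge0$ and $0<p\le1$, and let $m,\lambda_1$ be real. Put $z=b-a$, $w=b-m$ and $\Delta=z^2/b-\lambda_1$. Assume:*

- *(H1) $\delta(m)=p(z+x)$;*
- *(H2) $pH_b(a)\le w\le z$;*
- *(H3) $x\le z$, $x\le2w$ and $p(b+x)\le b$;*
- *(H4) $0\le\Delta\le a^2x^2/b^3$.*

*Then $M'\ge8m/9$ at every operating point for which*
$$\lambda_1p'+a^2\langle\Lambda'_k\rangle\le p\Big(\lambda_1+a-\frac{a^2}{b+x}\Big).\tag{12}$$

Note that (H3) and (H4) imply $\lambda_1\ge0$, and that (H2) implies $pz\le w$.

Since $C>0$, we have $v_0\le1$. The posterior variance (7) with one SN is
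$$F(V)=\frac{V(1+S_Aa_0)}{1+S_AV}.$$
The map $F$ is increasing and concave, $F(V)/V$ is decreasing, and $F'<1$ on $[v_0,\infty)$. Put $\underline a=F(v_0)$, so that $S_A(\underline a-a_0)^2=\lambda/(1+S_Av_0)$.

We claim that the MP always has $\hat V_k\ge\underline a$. In a slot with $t\ge1$ active SNs, put $U=V/[1+(t-1)S_AV]$. By (7) and (8),
$$\hat V\ge F(U),\qquad S_A(\hat V-a_0)^2\ge\frac\lambda{1+S_AU}.$$
The first inequality gives $\hat V\ge\underline a$ if $U\ge v_0$, and the second does so if $U<v_0$. For idle slots the claim follows by induction, from $V_0=1$ and $\nu(v)\ge v$.

### 3) The case $\nu(\underline a)>v_0$

The MP is always active, with measurement SNR at least $\underline S=S_A(\underline a/a_0-1)$. Hence $C=1+\theta S$ for some $S\in[\underline S,S^*)$.

Choose $a\in(0,1)$ with $\ell(a)=s(S)$, and put $b=\nu(a)$ and $z=b-a$. Then $s(S)=z/(ab)$. By (5), $M\le a$, and so $b\ge\nu(M)\ge\nu(\underline a)>v_0$.

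Direct substitution gives $1/(\theta\underline S^2)-1/S_A=v_0$. Therefore $0<\kappa(S)\le b\,s(S)^2$. From (10),
$$\langle\Lambda'_k\rangle\le s(S)+\kappa(S)(1-p')\le s(S)+b\,s(S)^2(1-p').$$
Multiplied by $a^2$, this is (12) with $p=1$, $x=0$ and $\lambda_1=z^2/b$. With $m=a$, conditions (H1)–(H4) hold because $\delta(a)=H_b(a)=w=z$. Thus $M'\ge8a/9\ge8M/9$.

### 4) The case $\nu(\underline a)\le v_0$

Put $b=v_0$, $d=b-\underline a$ and $\omega=\delta(b)$. Then $\omega\le\delta(\underline a)\le d$.

*Behavior after a transient.* While $V_k>b$, we have
$$V_{k+1}-b\le\nu(F(V_k))-\nu(F(b))\le\alpha(V_k-b).\tag{13}$$
So $V_k\le b+\omega$ after a bounded number of slots. In such a slot, activation gives $\hat V_k\le\underline a+\omega\le b$, and idling gives $\hat V_k=V_k\le b$. Hence $V_{k+1}\le b+\omega$ as well. We discard the transient.

Since $V_k\le b+d$ and $d=(b-a_0)S_Ab/(1+S_Ab)$, an active slot has
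$$S_A(V_k-a_0)^2\le\lambda\frac{(1+2S_Ab)^2}{1+S_Ab}<\lambda(1+S_Ab)(1+2S_Ab).$$
By (8) and $V_k\ge b$, exactly one SN is active.

Let $p>0$ be the frequency of active slots, and let $b+x$ and $a$ be the means of $V_k$ and $\hat V_k$ over these slots. Take $m=M$ and $\lambda_1=L(a)$. We verify the hypotheses of Proposition 2.

*(H1)* is the first identity in (2).

*(H2).* Since $\hat V_k\le b$, and $V_k\ge b$ in active slots, (11) and the convexity of $H_b$ give $w\ge pH_b(a)$. Idle slots have $\hat V_k\ge\nu(\underline a)\ge\underline a+\omega\ge a$. Hence $M\ge a$, that is, $w\le z$.

*(H3).* Active slots have $V_k-\hat V_k\ge(d/b)V_k$. Therefore
$$p\,\frac db\,(b+x)\le\delta(M)\le\delta(\underline a)\le d,$$
which gives $p(b+x)\le b$.

Next, consider a maximal run of active slots, numbered $1,\dots,n$, followed by an idle slot. On $[b,1]$, the decrement $V-\nu(F(V))$ is nonnegative and increasing. Thus $V_1,\dots,V_{n+1}$ is a nonincreasing convex sequence, and so is $\hat V_i=\nu^{-1}(V_{i+1})$. Also $V_1-\hat V_1\ge V_n-\hat V_n$. The mean of $V_i+\hat V_i$ over the run is therefore at most
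$$\tfrac12(V_1+\hat V_1+V_n+\hat V_n)\le V_1+\hat V_n\le(b+\omega)+\nu^{-1}(b)\le2b.$$
By (13), a run unfinished at the horizon adds at most $1/(1-\alpha)$ to $\sum(V_k+\hat V_k-2b)$. Hence $b+x+a\le2b$, that is, $x\le z$. As $z+x\ge d>0$, this also gives $z>0$. Finally,
$$x\le\omega\le\delta(M)=p(z+x)\le2pz\le2w.$$

*(H4).* Completing the square and using the equation for $v_0$ gives $\Delta=(1/b+S_A)(a-\underline a)^2$. By concavity of $F$,
$$0\le a-\underline a\le F'(b)\,x=\frac{\underline a\,x}{b(1+S_Ab)}.$$
Together these give (H4).

*Inequality (12).* By (6) and (7), an active slot of the MP has
$$\lambda c_k=L(\hat V_k)+\hat V_k^2\Lambda_k=L(\hat V_k)+\hat V_k-\hat V_k^2/V_k.$$
This is jointly concave in $(\hat V_k,V_k)$, so $\lambda C$ is at most the right side of (12). By (6) at $y=a$ and $\lambda_1\ge0$, the left side of (12) is at most $\lambda C'$.

Proposition 2 now gives $M'\ge8M/9$. ∎

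## Appendix B

*Proof of Proposition 2:* Put $r=b-a/9$ and $\xi=a/r$. Let $\chi=1-2\xi^2+\xi^3$ if $\xi<1$, and $\chi=0$ otherwise. Define $h=(\chi z-\Delta)^+$ and the potential
$$\Phi(v)=h\,\frac{H_r(v)}{H_b(a)}-\frac{a^2(r-v)^3}{r^3v}.$$
We show that no measurement raises $\Phi$ by more than $\lambda_1$, and then average over time. The elementary inequalities (a)–(c) used below are in Appendix C.

**Step 1: growth of $H$.** For any level $r\le1$, the ratio $H_r(v)/(r-v)^2$ is nondecreasing on $v<r$. To prove it, we need $2H_r(v)\ge(r-v)|H_r'(v)|$. This is clear if $r=1$ or if only one term of $H_r$ is positive.

Suppose that exactly $n\ge2$ terms are positive. Then $|H'_r|=\sum_{j<n}\alpha^j$. The $j$th term is affine in $\alpha^j$, so it is at least
$$(r-v)\,\frac{\alpha^j-\alpha^{n-1}}{1-\alpha^{n-1}}.$$
The claim reduces to $(1+\alpha^{n-1})\sum_{j<n}\alpha^j\ge2n\alpha^{n-1}$. This follows by applying the AM–GM inequality to each factor.

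Now let $0<y<r$ and $u=(r-y)/z$. Since $\nu^j(y+a/9)\le\nu^j(y)+a/9$,
$$H_r(y)\le H_b(y+a/9)\le H_b(a)\max\{u,u^2\}.\tag{14}$$
The last step uses convexity for $u\le1$, and the monotonicity just proved for $u\ge1$.

**Step 2: $\Phi(y)\le\lambda_1$ for $0<y<r$.** This is clear if $h=0$. So assume $\xi<1$ and $h=\chi z-\Delta$. By (14), it suffices to show
$$h\max\{u,u^2\}\le\lambda_1+\frac{a^2(r-y)^3}{r^3y}.\tag{15}$$
This inequality is homogeneous, so we use units in which $r=1$. Then
$$a=\xi,\qquad b=1+\xi/9,\qquad z=1-8\xi/9.\tag{16}$$

If $u\ge1$, then $\Delta u^2\ge\Delta$, so it suffices to prove (15) with $\Delta=0$. After division by $(1-y)^2$, it is inequality (a) with $t=y/(1-y)$.

If $u<1$, put $t=1/u-1$ and $\eta=b\lambda_1/z^2$. By (H3) and (H4), $\eta\ge1-\xi^2$. After multiplication by $b/(z^2u)$, (15) reads
$$\frac{\chi b-z}z\le\eta t+\frac{bz\xi^2}{(1+t)(1+t-z)},$$
which follows from (b).

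**Step 3: $\Phi(y)-\Phi(V)\le\lambda_1$ for $0<y<V\le1$.** On $[r,1]$, the function $\Phi$ is nonnegative and increasing, which settles the case $y\ge r$. If $y<r$ and $\Phi(V)\ge0$, use Step 2.

If $\Phi(V)<0$, then $V<r$. By Step 1, $\Phi(v)/(r-v)^2$ is nondecreasing on $(0,r)$. Hence
$$\Phi(y)\le\Phi(V)\frac{(r-y)^2}{(r-V)^2}\le\Phi(V).$$

**Step 4: averaging.** Expanding the cubic and using $\Lambda=1/\hat V-1/V$,
$$\Phi(\hat V)-\Phi(V)=h\,\frac{H_r(\hat V)-H_r(V)}{H_b(a)}-a^2\Lambda+\frac{a^2}{r^3}\big[3r(V-\hat V)-(V^2-\hat V^2)\big].$$
By Step 3, this is at most $\lambda_1\mathbf 1\{\Lambda>0\}$. Averaging under the competing policy with (2) and (11) gives
$$\lambda_1p'+a^2\langle\Lambda'_k\rangle\ge h\,\frac{r-M'}{H_b(a)}+\frac{a^2}{r^3}\,\delta(M')\,[3r-2M'-\delta(M')].\tag{17}$$

Suppose that $M'<8m/9$. Write $\delta=\delta(m)>0$ and $\epsilon=m-M'>0$. Then
$$\delta(M')[3r-2M'-\delta(M')]=\delta\,(3r-2M'-\delta)+(1-\alpha)\epsilon\,[3r-2\nu(m)+(1+\alpha)\epsilon].$$
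The last bracket is positive. Indeed, (H1)–(H3) give $\nu(m)\le b+px$ and $px\le bx/(b+x)\le bz/(b+z)$, so
$$3r-2\nu(m)\ge\frac{ab}{b+z}-\frac a3>0.$$

We drop that term and replace $M'$ by $8m/9$ in (17), which makes the inequality strict. We then use $r-8m/9=(z+8w)/9$ and $1/H_b(a)\ge p/w$. Combining with (12) and dividing by $p$,
$$h\,\frac{z+8w}{9w}+\frac{a^2}{r^3}(z+x)\Big(r+\frac{2z+16w}9-\delta\Big)<\lambda_1+a-\frac{a^2}{b+x}.\tag{18}$$

**Step 5: (18) is impossible.** Use the units (16) again, and put $K=1+(2z+7w)/9$. The right side of (18) equals
$$z-\Delta+\frac{\xi^2x}{b(b+x)}.$$

The second term on the left is $\xi^2(z+x)(K+w-\delta)$. Since $\delta=p(z+x)\le w+px$,
$$(z+x)(K+w-\delta)\ge zK+x(K-\delta)\ge zK+\tfrac29x(z-w)+x(1-px).$$
Moreover,
$$1-px\ge1-\frac{bx}{b+x}\ge\frac1{b(b+x)},$$
where the last inequality is equivalent to $(b-1)(b+1-bx)\ge0$. It holds because $b\ge1$ and $x\le z\le1$.

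For the first term on the left, $\Delta\le\xi^2x^2\le2\xi^2xw$ and $w\le z$ give
$$h\,\frac{z+8w}{9w}\ge\chi z\,\frac{z+8w}{9w}-\Delta-\tfrac29\xi^2x(z-w).$$

Substituting these bounds in (18) and dividing by $z$, we obtain
$$\chi\,\frac{z+8w}{9w}+\xi^2K<1.$$
This is false for $\xi\ge1$ because $K>1$. For $\xi<1$, it contradicts (c) with $t=w/z$. ∎

## Appendix C

**Proposition 3.** *Let $0<\xi<1$, $b=1+\xi/9$, $z=1-8\xi/9$ and $\chi=1-2\xi^2+\xi^3$. Then:*

*(a)* $\displaystyle\frac{z^2}b(1+t)^2+\frac{\xi^2}t\ge\frac\chi z$ *for $t>0$;*

*(b)* $\displaystyle(1-\xi^2)t+\frac{bz\xi^2}{(1+t)(1+t-z)}\ge\frac{\chi b-z}z$ *for $t\ge0$;*

*(c)* $\displaystyle\chi\,\frac{8+1/t}9+\xi^2\Big(1+\frac{z(2+7t)}9\Big)\ge1$ *for $0<t\le1$.*

*Proof:* (a) We have $(1+t)^2\ge1-\xi^2+2(1+\xi)t$. By AM–GM, the left side of (a) is at least
$$\frac zb\Big[z(1-\xi^2)+\xi\sqrt{8(1+\xi)b}\Big].$$
The quadratic $8(1+\xi)b-\frac{49}{25}(2+\xi)^2$ is concave, and positive at $\xi=0$ and $\xi=1$. So the square root is at least $\frac75(2+\xi)$. The claim then follows from the identity
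$$z^3(1-\xi^2)+\tfrac75\xi(2+\xi)z^2-\chi b=\frac\xi{3645}\Big[(9-50\xi+50\xi^2)^2+\xi(144-83\xi-13\xi^2+60\xi^3)\Big],$$
whose right side is positive.

(b) Since $bz\ge1-\xi$ and $1-z\le\xi$, the left side is at least
$$(1-\xi)\Big[(1+\xi)t+\frac{\xi^2}{(1+t)(\xi+t)}\Big].$$
The bracket is convex in $t$, with value $\xi$ and derivative 0 at $t=0$. So the left side is at least $\xi(1-\xi)$. On the other hand,
$$\chi b-z=\xi\big[(1-\xi)^2-\xi^2(2-\xi)/9\big]\le\xi(1-\xi)z.$$

(c) Nine times the difference of the two sides equals
$$\xi^3+\chi\,\frac{1-t}t-7z\xi^2(1-t).$$
This is positive at $t=1$. For $t<1$, divide by $1-t$. By the Cauchy–Schwarz inequality,
$$\frac{\xi^3}{1-t}+\frac\chi t\ge\xi^3+\chi+2\sqrt{\chi\xi^3}.$$
With $g=\xi(1-\xi)\le1/4$, we have $\chi\xi^3=\xi^2g(1+g)\ge5\xi^2g^2$. As $2\sqrt5>40/9$,
$$\xi^3+\chi+2\sqrt{\chi\xi^3}-7z\xi^2\ge1-\tfrac{41}9\xi^2+\tfrac{34}9\xi^3.$$
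On $\xi\ge0$, this cubic is smallest at $\xi=41/51$, where it equals $1-68921/70227>0$. ∎

## Appendix D

*Proof of Theorem 2:* Collisions only waste cost, so we consider sets $\mathcal A$ of at most $B$ SNs on distinct channels. We have
$$\hat\nu(V,\Lambda)=\max_{y\ge0}\,[2y-y^2(1/V+\Lambda)].$$
By (6), the myopic cost with active set $\mathcal A$ is at least
$$\max_{y\ge0}\Big[2y-\frac{y^2}V+\sum_{n\in\mathcal A}L(\gamma_ny)\Big].\tag{19}$$
Let $y$ be the maximizer, and put $S_n=S_A(\gamma_ny/a_0-1)^+$. The stationarity condition for $y$ is $1/y=1/V+\sum_{n\in\mathcal A}\gamma_n^2s(S_n)$. So these SNRs give $\hat V=y$ and attain (19).

Since $L$ is nonincreasing, $\{1,\dots,t\}$ is a best set of size $t$. For this set, let $\phi_t(y)$ be the bracket in (19), and $f_t$ its maximum. The increments $\phi_{t+1}(y)-\phi_t(y)=L(\gamma_{t+1}y)$ are nondecreasing in $t$. Thus $f_t$ is convex in $t$, as a maximum of convex sequences.

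Put $U=V/(1+S_AG_tV)$ and $\gamma=\gamma_{t+1}$. On $y\ge a_0/\gamma$, the concave function $\phi_t$ equals a constant minus $(y-N_tU)^2/U$. If $\gamma N_tU\le a_0$, both $\phi_t$ and $\phi_{t+1}$ are maximized on $y\le a_0/\gamma$, where they differ by $\lambda$. Otherwise both are maximized on $y>a_0/\gamma$, where they are quadratic. In either case,
$$f_t-f_{t+1}=\frac{S_A[(\gamma N_tU-a_0)^+]^2}{1+S_A\gamma^2U}-\lambda.$$
This has the sign of $U-u_t$, and hence of $V-v_t^\gamma$. The convexity of $f_t$ gives the stated criterion.

If $t\ge1$ is optimal, then $f_t\le f_{t-1}$. By the above, $\phi_t$ is then maximized on $y>a_0/\gamma_t$, which gives (9). ∎

## Appendix E

*Proof of Theorem 3:* Let $\tilde R$ be binomial with $B-1$ trials and success probability $\rho$. Write $s=s(S)$ and $P_j=1/V+js$. Differentiation gives
$$\partial_Sf=\lambda\theta B\zeta\,(1-E_1),\qquad\partial_\zeta f=\lambda B(1+\theta S)(1-E_2),$$
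where
$$E_1=\frac{e^{-\zeta}s'(S)}{\lambda\theta}\,\mathbb E\big[P_{\tilde R+1}^{-2}\big],\qquad E_2=\frac{(1-\zeta)e^{-\zeta}s}{\lambda(1+\theta S)}\,\mathbb E\big[(P_{\tilde R}P_{\tilde R+1})^{-1}\big].$$
In particular, $\partial_\zeta f>0$ for $\zeta\ge1$.

*Existence.* Let $g(S)=V-\hat\nu(V,s)-\lambda(1+\theta S)$. The variance reduction is concave in $\Lambda$, and $\mathbb ER\le B\zeta$. Hence
$$f(\zeta,S)\ge V-B\zeta\,g(S).$$
Now $g\le V$, and $g$ is negative for $S$ near 0 and for large $S$. So for each $\epsilon>0$, the set $\{f\le V-\epsilon,\ \zeta\le1\}$ is a compact subset of $(0,1]\times(0,\infty)$.

Since $V>v_0$, we have $g(S^{(0)})>0$, and so $\partial_\zeta f(0,S^{(0)})=-Bg(S^{(0)})<0$. Thus $\inf f<V$. A global minimizer therefore exists, and every global minimizer is a stationary point in $(0,1)\times(0,\infty)$.

*Monotonicity.* On this domain, $\rho$ increases with $\zeta$. Hence $E_1$ is strictly decreasing in $\zeta$ and in $S$, and strictly increasing in $V$. Also, $E_2$ is strictly decreasing in $\zeta$. With $\mu=1/(Vs)$,
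$$\frac{E_2}{E_1}=(1-\zeta)\,\frac{\theta S(1+S/S_A)}{1+\theta S}\sum_{j=0}^{B-1}\pi_j\Big(1+\frac1{j+\mu}\Big),$$
where $\pi$ is the probability vector with
$$\pi_j\propto\binom{B-1}j\Big(\frac\rho{1-\rho}\Big)^j(j+1+\mu)^{-2}.$$

The summand $1+1/(j+\mu)$ decreases in $j$. By Chebyshev's covariance inequality, reweighting $\pi$ by an increasing function of $j$ cannot raise its mean. Reweighting by a decreasing function cannot lower it.

Raising $\rho$ is a reweighting of the first kind. Lowering $\mu$ to $\tilde\mu$ raises the summand and reweights by $[(j+1+\mu)/(j+1+\tilde\mu)]^2$, which decreases in $j$. It follows that $E_2/E_1$ is strictly decreasing in $\zeta$, strictly increasing in $S$, and nondecreasing in $V$.

*Part i).* A stationary point has $E_1=1$ and $E_2/E_1=1$. If two distinct points have $E_1=1$, the one with larger $\zeta$ has smaller $S$. It then has a strictly smaller $E_2/E_1$, so they cannot both be stationary.

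*Part ii).* The values of $f$ along the algorithm decrease to a limit $f_\infty$, and $f(\zeta^{(0)},S^{(0)})<V$. So the iterates stay in one of the compact sets above. Each step has a unique solution, found by bisection on $E_2=1$ or $E_1=1$.

For all $\zeta,S\ge0$, the two minimizations give $f(\zeta,S^{(i)})\ge f_\infty$ and $f(\zeta^{(i)},S)\ge f_\infty$. Every limit point of the iterates thus minimizes $f$ in each coordinate, and is stationary. By i), the iterates converge to the global minimizer.

*Part iii).* Suppose that $V$ increases and the optimal $\zeta$ does not. Then $E_1=1$ forces $S$ to increase strictly. This gives $E_2/E_1>1$, a contradiction. ∎

## Appendix F

*Proof of Theorem 4:* Let $W=\nu(M)$. Given the past, the competing policy uses some rule in each slot. Averaging (4) over these rules and using $C'\le C$ gives
$$\delta(M)\ge\langle W-\hat\nu(W,\Lambda'_k)\rangle.\tag{20}$$

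For any $V>0$, put $\hat V=\hat\nu(V,\Lambda)$ and $D=V-\hat V$. We claim that
$$W-\hat\nu(W,\Lambda)=\frac{W^2D}{V\hat V+WD}\ge D\Big(2-\frac{V+\hat V}W\Big).\tag{21}$$
If $V\ge2W$, the right side is nonpositive. Otherwise $V\hat V+WD\le W(V+\hat V)$, and (21) follows from $1/y\ge2-y$.

Averaging (21) under the competing policy, with (2) and (20), gives
$$\delta(M)\ge\delta(M')\Big(2-\frac{M'+\nu(M')}W\Big).$$
We may assume that $\epsilon=M-M'>0$. Then $\delta(M)/\delta(M')=1-\epsilon/(1-M')$ and $\nu(M')=W-\alpha\epsilon$. The last inequality becomes
$$\epsilon\,[W+\alpha(1-M')]\le M'(1-M').$$
The bracket equals $1+\alpha\epsilon$. Hence $\epsilon\le M'(1-M')$, which is the claim. Neither this argument nor Proposition 1 uses the particular form of the rules. ∎
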